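\documentclass[journal,draftclsnofoot,onecolumn,12pt,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,tabularx,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\bone}{\boldsymbol 1}
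\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\title{List Decoding of Analog Error-Correcting Codes: Optimal Threshold with Fixed Redundancy and Capacity in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analog error-correcting code (Analog ECC) is a real linear code that locates sparse outliers in the presence of bounded noise. Its threshold is the smallest outlier-to-noise ratio at which location is guaranteed. For one outlier and fixed redundancy $r$, the optimal threshold is now known to be $\Theta(n^{1+\frac1{r-1}})$ \cite{Li26,Jiang26}. This paper treats any number $t$ of worst-case outliers, with a decoder that may return $L$ candidate sets of locations.

For fixed $1\le t<r$ and $\log n\le L\le\sqrt n$, we prove that the optimal threshold is
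\[
\Theta\Big(n\,(n^t/L)^{\frac1{r-t}}\Big).
\]
For every sufficiently large constant $L$, its exponent is within $O(1/L)$ of $1+\frac{t}{r-t}$. In particular, $t+1$ parity checks suffice, whereas unique decoding needs $2t$.

For fixed $p,R>0$ with $p+R<1$, we construct codes of rate at least $R$ that are list decodable from $pn$ outliers in polynomial time, with constant list size and threshold $O(\sqrt n)$. With constant list size, neither the error fraction $1-R$ nor the order $\sqrt n$ can be improved. This construction is randomized, and a deterministic version has threshold $O(n)$.
\end{abstract}

\section{Introduction}
Analog hardware computes vector--matrix products quickly but inexactly. All outputs are slightly perturbed, and a few may be grossly wrong. Roth \cite{Roth20} proposed \emph{analog error-correcting codes} (Analog ECCs) to find the outputs of the second kind. The exact product is arranged to be a codeword $\bc$ of a linear code $\cC\subseteq\R^n$, and the decoder reads
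\begin{equation}\label{eq:model}
\by=\bc+\beps+\be,
\end{equation}
where $\|\beps\|_\infty\le\delta$ and $\be$ has at most $t$ nonzero entries. It must report every position with $|e_i|>\Delta$ and no position with $e_i=0$. The least achievable ratio $\Delta/\delta$ is the threshold $\Gamma_{2t}(\cC)$.

For $t=1$ and fixed redundancy $r\ge2$, the order of the best threshold is settled. Li \emph{et al.} \cite{Li26} constructed codes with $\Gamma_2(\cC)=O(n^{1+\frac1{r-1}})$. Jiang \emph{et al.} \cite{Jiang26} proved the converse by normalizing the noise zonotope and packing the columns of the parity matrix, and they named multiple errors as the next problem.

With $t$ outliers, the objects to be packed are the $t$-dimensional subspaces spanned by columns. Their volume suggests that $r>t$ checks should suffice and that the exponent should be $1+\frac t{r-t}$. Roth's decoder cannot realize this prediction in general, since it needs $r\ge 2t$. We show that the prediction is correct for \emph{list decoding} \cite{Elias57}, in which the decoder returns $L$ sets and one of them must meet Roth's requirement. For fixed $t$ and $L$, this leaves a bounded number of suspect outputs, which can then be recomputed. Write $\Gamma_{t,L}(\cC)$ for the corresponding threshold. Our results are as follows.

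\begin{enumerate}
\item \textbf{Converse for any fixed number of errors.} For fixed $1\le t<r$, large $n$ and $1\le L\le\sqrt n$, every real $[n,n-r]$ linear code satisfies (Theorem~\ref{thm:lower})
\[
\Gamma_{t,L}(\cC)=\Omega\Big(n\,(n^t/L)^{\frac1{r-t}}\Big).
\]
The case $t=L=1$ gives the order of the bound in \cite{Jiang26}.

\item \textbf{Matching codes.} Once $L$ exceeds a constant depending on $r$, there are codes within a factor $O(n^{C/L})$ of this bound, where $C$ depends only on $r$ (Theorem~\ref{thm:upper}). The bound is therefore tight up to a constant factor for $\log n\le L\le\sqrt n$.

\item \textbf{Capacity with a polynomial-time decoder.} For fixed $p,R>0$ with $p+R<1$ and all large $n$, there are codes of rate at least $R$ that are list decodable from $\lfloor pn\rfloor$ outliers in polynomial time, with $L=O(1)$ and threshold $O(\sqrt n)$ (Theorem~\ref{thm:capacity}). The construction is randomized, and it can be made deterministic at threshold $O(n)$. If $p+R>1$, the list size must be exponential. For bounded $L$, the threshold must be $\Omega(\sqrt n)$ (Theorem~\ref{thm:converse}).
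\end{enumerate}
All guarantees hold simultaneously for every choice of outlier positions, outlier values and noise. We do not determine the exponent of unique decoding for $t\ge2$, where we obtain only the lower bound in the first item. The constants in the third item are very large.

The third result has two kinds of predecessors. Over finite fields, Guruswami and Rudra \cite{GR08} list decode an error fraction approaching $1-R$ in polynomial time. There a symbol is a long block, and uncorrupted symbols are received exactly. Over the reals, Wu and Verd\'u \cite{WV12} showed that the fraction $1-R$ is compatible with noise when the sparse vector is random, and Donoho \emph{et al.} \cite{DJM13} attained it efficiently by spatial coupling. These results concern a typical or fixed error vector of known distribution. For worst-case errors, no unique decoder can exceed $(1-R)/2$, and this includes $\ell_1$ minimization \cite{CT05,CRT06}. To our knowledge, Theorem~\ref{thm:capacity} is the first to reach $1-R$ efficiently with worst-case outliers and noise on every coordinate.

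Section~\ref{sec:prelim} gives the definitions and the cited tools. Section~\ref{sec:fixed} treats fixed redundancy. Section~\ref{sec:aux} proves two auxiliary decoding results, which Section~\ref{sec:capacity} uses to reach capacity. Section~\ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Analog Error-Correcting Codes}
\textbf{List decoder for $(\cC,\Delta:\delta)$.} Let $\Delta\ge\delta>0$ and $\Supp_\Delta(\be)=\{i:|e_i|>\Delta\}$. A vector $\be$ of weight at most $t$ is \emph{consistent} with $\by$ if Eq.~\eqref{eq:model} holds for some $\bc\in\cC$ and some $\beps$ with $\|\beps\|_\infty\le\delta$. A \emph{$t$-error $L$-list decoder} maps each $\by\in\R^n$ to at most $L$ subsets of $[0,n-1]$. For every $\be$ consistent with $\by$, one of these subsets $T$ must satisfy
\begin{equation}\label{eq:list}
\Supp_\Delta(\be)\subseteq T\subseteq\Supp_0(\be).
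\end{equation}

\textbf{Thresholds.} Let $\Gamma_{t,L}(\cC)$ be the infimum of $\Delta/\delta$ over such decoders, and let $\Gamma_{t,L}(n,k)$ be its infimum over real $[n,k]$ linear codes. By scaling, we may take $\delta=1$. For $L=1$ this is the $t$-error-correcting decoder of \cite{Roth20}, so $\Gamma_{t,1}(\cC)=\Gamma_{2t}(\cC)$.

\textbf{Related works.} Single-error constructions and bounds appear in \cite{Roth20,SC26,Jiang26a,Li26,Jiang26}. Wei and Roth \cite{WR24} constructed codes for multiple errors, and Roth \emph{et al.} \cite{Roth26} studied how to compute the thresholds of a given code. All of these concern unique decoding.

Our proofs borrow several ideas. The random construction in Section~\ref{sec:fixed} resembles Carbery's sets that meet every tube in few points \cite{Carbery09}. The list decodability of generic codes without noise is known in sharp form \cite{BGM23}. We prove the crude version that we need, using a counting argument of Kopparty \emph{et al.} \cite{KRSW23}. Redistributing coordinates along an expander is due to Alon, Edmonds and Luby \cite{AEL95}. Combining local lists by guessing a bounded amount of global information follows \cite{ST25,JS25}, and the spectral estimate that we use for this purpose is the local-to-global correlation argument of Barak \emph{et al.} \cite{BRS11}.

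\subsection{Mathematical Preliminaries}
Table~\ref{tab:notation} collects the notation. Inputs to algorithms are rational, and polynomial time refers to the length of the code together with the bit length of the input.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabularx}{\textwidth}{c|X}
\hline\hline
Notation & Description\\ \hline
$[0,n-1]$ & The index set $\{0,1,\ldots,n-1\}$.\\ \hline
$H_S$, $\bx_S$ & The columns of $H$, and the part of $\bx$, indexed by $S$.\\ \hline
$\col(X)$, $\sigma_{\min}(X)$ & The column space of $X$, and the minimum of $\|X\bx\|_2$ over unit vectors $\bx$.\\ \hline
$\|X\|_q$, $\|X\|_F$ & The operator norm of $X$ on $\ell_q$, and the Frobenius norm.\\ \hline
$B_2^r$ & The Euclidean unit ball in $\R^r$.\\ \hline
$S_H$ & The noise zonotope $\{H\beps:\|\beps\|_\infty\le1\}$.\\ \hline\hline
\end{tabularx}
\end{table}

We use four known results. The first follows from John's theorem by averaging over the sphere.

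\begin{theorem}[Normalization {\cite[Sections IV and V]{Jiang26}}]\label{thm:john}
For $2\le r<n$, every real $[n,n-r]$ linear code has a parity matrix $H=(\bh_0,\ldots,\bh_{n-1})\in\R^{r\times n}$ with $B_2^r\subseteq S_H$ and $\sum_i\|\bh_i\|_2\le\sqrt3\,r$.
\end{theorem}

A \emph{sunflower} with \emph{core} $Z$ is a family of distinct sets in which every two members intersect exactly in $Z$. The sets $S\setminus Z$, for $S$ in the family, are its \emph{petals}.

\begin{theorem}[Sunflower lemma \cite{ER60}]\label{thm:sunflower}
Any family of more than $t!\,(k-1)^t$ sets of size $t$ contains a sunflower with $k$ members.
\end{theorem}

A \emph{$(d,\lambda)$-expander of order $M$} is an $M\times M$ matrix $A$ of nonnegative integers whose rows and columns all sum to $d$, and which satisfies $\|A-\frac dM\bone\bone^T\|_2\le\lambda d$.

\begin{theorem}[Explicit expanders \cite{Alon21}]\label{thm:expander}
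For every $\lambda>0$, every sufficiently large even $d$, and all $M$ that are sufficiently large in terms of $d$ and $\lambda$, a $(d,\lambda)$-expander of order $M$ can be constructed in time polynomial in $M$.
\end{theorem}

\begin{theorem}[Stable sparse recovery]\label{thm:cs}
Let $0<\alpha<1$ and $q\in\{1,2\}$. There are constants $\gamma\in(0,1)$ and $C$ such that, for all large $N$, some rational matrix $Q$ with $N$ columns, at most $\alpha N$ rows and $\|Q\|_q\le C$ has the following property. Given $\zeta>0$ and $\bs$, a polynomial-time algorithm returns a vector $\hat{\bg}$ such that $\|\hat{\bg}-\bg\|_q\le C\zeta$ whenever $\bg$ has weight at most $\gamma N$ and $\|Q\bg-\bs\|_q\le\zeta$.

For $q=2$, a scaled random sign matrix works with probability $1-2^{-\Omega(N)}$ \cite{CRT06,BDDW08}. For $q=1$, a suitable $Q$ can be constructed deterministically in polynomial time from a lossless expander \cite{CRVW02,BGIKS08}. See also \cite[Chapters 9 and 13]{FR13}.
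\end{theorem}

\section{The Threshold with Fixed Redundancy}\label{sec:fixed}
In this section $1\le t<r$ are fixed. All constants are positive and depend only on $r$.

\subsection{The Lower Bound}
If all $t$ nonzero entries of a consistent vector exceed $\Delta$ in magnitude, then Eq.~\eqref{eq:list} forces its support onto the list. We find a syndrome that forces many supports.

\begin{theorem}\label{thm:lower}
There is a constant $c$ such that, for all large $n$ and $1\le L\le cn^t$, every real $[n,n-r]$ linear code satisfies
\[
\Gamma_{t,L}(\cC)\ge c\,n\,(n^t/L)^{\frac1{r-t}}.
\]
\end{theorem}

\begin{proof}
Suppose that a decoder exists for $(\cC,\Delta:1)$, and take $H$ from Theorem~\ref{thm:john}. At least $n/2$ columns have norm at most $a=4r/n$. Call these columns short.

Choose a subspace $U\subseteq\R^r$ of least dimension $d$ subject to containing at least $\frac n2(4t)^{d-r}$ short columns. The whole space qualifies, so $U$ exists. Let $m=\Omega(n)$ be the number of short columns in $U$. By minimality, each proper subspace of $U$ contains fewer than $m/(4t)$ of them. Put $d'=\min(d,t)$ and draw $t$ of these $m$ indices independently and uniformly. With probability at least $1-\frac14-\frac{t^2}m\ge\frac12$, they are distinct and their columns span a space of dimension $d'$. Hence at least $c_1n^t$ sets $S$ of $t$ such indices have $\dim V_S=d'$, where $V_S=\col(H_S)$.

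Fix such an $S$, and call $i\in S$ \emph{essential} if $\bh_i\notin V_{S\setminus\{i\}}$. If $\bv=H\be$ with $\be$ supported on $S$, then every essential $i$ satisfies
\[
|e_i|=\frac{\dist(\bv,V_{S\setminus\{i\}})}{\dist(\bh_i,V_{S\setminus\{i\}})}\ge\frac{\dist(\bv,V_{S\setminus\{i\}})}{a}.
\]
Some codeword supported on $S$ is nonzero exactly at the inessential indices. Adding a large multiple of it to $\be$ makes all those entries exceed $\Delta$ in magnitude. Consequently, every $\bv\in V_S$ outside at most $t$ slabs of half-width $a\Delta$ can be written as
\begin{equation}\label{eq:forced}
\bv=H\be,\qquad \Supp_\Delta(\be)=\Supp_0(\be)=S.
\end{equation}

Let $\rho=C_1a\Delta$, where $C_1$ is large enough that these slabs cover at most half of $V_S\cap\rho B_2^r$. Let $\Omega_S$ consist of all sums $\bv+\bw$ in which $\bv\in V_S\cap\rho B_2^r$ satisfies Eq.~\eqref{eq:forced}, and $\bw\in U\cap V_S^\perp$ has norm at most $\min(1,\rho)$. The set $\Omega_S$ lies in $U\cap2\rho B_2^r$ and occupies at least a fraction
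\[
c_2\min(1,1/\rho)^{d-d'}\ge c_2\min(1,1/\rho)^{r-t}
\]
of its $d$-dimensional volume. (In dimension zero, volume is counting measure.) Some point $\bs$ therefore belongs to $\Omega_S$ for at least $c_1c_2n^t\min(1,1/\rho)^{r-t}$ sets $S$.

Take $\by$ with $H\by=\bs$. For each of these sets, $\bs=H\be+\bw$ with $\be$ as in Eq.~\eqref{eq:forced} and $\bw\in B_2^r\subseteq S_H$. Thus $\be$ is consistent with $\by$, and $S$ is on the list. It follows that
\[
L\ge c_1c_2n^t\min(1,1/\rho)^{r-t}.
\]
If $L<c_1c_2n^t$, this gives $4C_1r\Delta/n=\rho\ge(c_1c_2n^t/L)^{1/(r-t)}$, as required.
\end{proof}

\subsection{The Matching Upper Bound}
We use a Gaussian parity matrix. The difficulty is that large outliers can nearly cancel, and a short syndrome is close to many subspaces. The next lemma shows that such cancellation is rare enough to compensate.

Fix $0<\rho\le1$. We say that a matrix $X$ \emph{hits} a vector $\bw$ if
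\[
\dist(\bw,\col(X))\le2\rho\quad\text{and}\quad\min(1,\sigma_{\min}(X))\le\|\bw\|_2+2\rho .
\]

\begin{lemma}\label{lem:hit}
There is a constant $C_0\ge1$ with the following property. Let $1\le u\le t$, and let $X$ be an $(r-t+u)\times u$ matrix of independent standard Gaussian entries. Then $X$ hits any fixed vector with probability at most $C_0\rho^{r-t}$.
\end{lemma}

\begin{proof}
Put $a=\|\bw\|_2+2\rho$. By rotation invariance, $\col(X)$ is a uniformly random subspace of codimension $r-t$, and it is independent of $\sigma_{\min}(X)$. The first condition has probability $O(\min(1,\rho/\|\bw\|_2)^{r-t})=O((\rho/a)^{r-t})$.

If $\sigma_{\min}(X)\le a$, then some column lies within $\sqrt u\,a$ of the span of the others. This distance is the norm of a standard Gaussian vector in dimension $r-t+1$. So the second condition has probability $O(a^{r-t+1})$ for $a<1$, and hence $O(a^{r-t})$ for every $a$. Multiplying the two bounds proves the lemma.
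\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for all large $n$ and $C\le L\le\sqrt n$, some real $[n,n-r]$ linear code satisfies
\[
\Gamma_{t,L}(\cC)\le C\,n^{1+C/L}\,(n^t/L)^{\frac1{r-t}}.
\]
\end{theorem}

\begin{proof}
Set $\nu=(r+1)^2$, $k=2\nu+2^t$, $C_2=2^t\,t\cdot t!\,k^t$ and $m=\lfloor L/C_2\rfloor$. Taking $C$ large ensures that $m\ge\nu$. Define $\rho$ by
\begin{equation}\label{eq:rho}
3C_0n^t\rho^{r-t}=m\,n^{-\nu/m}.
\end{equation}
For large $n$ we have $\rho\le1$ and $3/\rho\le n^{r+1}$.

Let $H\in\R^{r\times n}$ have independent standard Gaussian entries. Almost surely, any $r$ of its columns are independent. For each $Z\subseteq[0,n-1]$ with $|Z|<t$, let $\pi_Z$ be the orthogonal projection onto $\col(H_Z)^\perp$. Choose a $\rho$-net $\mathcal N_Z$ of the unit ball of this space that depends only on $H_Z$ and has at most $(3/\rho)^r$ points. There are at most $n^{r+r(r+1)}=n^{\nu-1}$ pairs $(Z,\bw)$ with $\bw\in\mathcal N_Z$. If $P$ is disjoint from $Z$ and $|P|=t-|Z|$, we say that $P$ hits $(Z,\bw)$ when $\pi_ZH_P$ hits $\bw$.

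Condition on $H_Z$. Disjoint sets $P$ then hit $(Z,\bw)$ independently, and Lemma~\ref{lem:hit} applies to each of them. For $Z=\emptyset$, the probability that some $m$ disjoint sets hit $(Z,\bw)$ is at most
\[
\frac{(C_0n^t\rho^{r-t})^m}{m!}\le\Big(\frac{3C_0n^t\rho^{r-t}}m\Big)^m=n^{-\nu}.
\]
For $Z\ne\emptyset$, the probability that some $2\nu$ disjoint sets hit $(Z,\bw)$ is at most
\[
(C_0n^{t-1}\rho^{r-t})^{2\nu}\le(m/n)^{2\nu}\le n^{-\nu}.
\]
By Markov's inequality, $\sum_i\|\bh_i\|_2\le2\sqrt r\,n$ with probability at least $1/2$. We may therefore fix $H$ for which this inequality holds and none of the preceding events occurs.

Let $\cC=\Ker(H)$, $\delta=1$ and $\Delta=2\sqrt r\,n/\rho$. On input $\by$, the decoder lists $\Supp_\Delta(\be)$ for every consistent $\be$. This satisfies Eq.~\eqref{eq:list}, and $\Delta$ has the claimed size by Eq.~\eqref{eq:rho}. It remains to bound the size of the list.

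For each listed set $T$, choose a consistent vector that produces it, and a $t$-set $S$ containing the support of that vector. Each $S$ is chosen at most $2^t$ times. Let $\mathcal S$ be the family of chosen sets $S$, and keep one pair $(T_S,\be^S)$ for each of them. The sets $T_S$ are distinct. With $\bs=H\by/\Delta$ and $\bx^S=\be^S/\Delta$, we have $\|H\bx^S-\bs\|_2\le\rho$.

Consider a sunflower in $\mathcal S$ with at least two members and with core $Z$. Put $\bs'=\pi_Z\bs$, and choose $\bw\in\mathcal N_Z$ within $\rho$ of $\bs'/\max(1,\|\bs'\|_2)$. We claim that the petal $P=S\setminus Z$ of a member $S$ hits $(Z,\bw)$ whenever $T_S\not\subseteq Z$. Indeed, $X=\pi_ZH_P$ satisfies $\|X\bx^S_P-\bs'\|_2\le\rho$, which gives the first hitting condition. If $\|\bs'\|_2\le1$, then $\sigma_{\min}(X)\le\|\bs'\|_2+\rho\le\|\bw\|_2+2\rho$, because $\|\bx^S_P\|_2>1$. Otherwise $1\le\|\bw\|_2+\rho$. In both cases the second condition holds.

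At most $2^{|Z|}$ members satisfy $T_S\subseteq Z$. Hence $\mathcal S$ has at most $m$ pairwise disjoint members, and it contains no sunflower with $k$ members and a nonempty core. By Theorem~\ref{thm:sunflower}, each position lies in at most $t!\,k^t$ members. A maximal disjoint subfamily covers at most $tm$ positions and meets every member. Thus $|\mathcal S|\le tm\cdot t!\,k^t$, and the list has at most $2^t|\mathcal S|\le C_2m\le L$ sets.
\end{proof}

Since $n^{C/L}=O(1)$ for $L\ge\log n$, the two theorems give the following.

\begin{corollary}\label{cor:fixed}
For fixed $1\le t<r$ and $\log n\le L\le\sqrt n$,
\[
\Gamma_{t,L}(n,n-r)=\Theta\Big(n\,(n^t/L)^{\frac1{r-t}}\Big).
\]
If $L\to\infty$ and $L=n^{o(1)}$, then $\Gamma_{t,L}(n,n-r)=n^{1+\frac t{r-t}+o(1)}$.
\end{corollary}

\section{Two Auxiliary Decoding Results}\label{sec:aux}
The decoder above examines all supports, which takes exponential time when $t$ is proportional to $n$. For that regime we combine codes of constant length along an expander. This section prepares the two components.

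\subsection{Codes of Constant Length}
Fix a positive integer $J$, and write $\Lambda(\ell)=(\ell J)^{(\ell+1)J}$. In the next lemma the noise constant $K_0$ may depend on the length $D$. What matters is that the list size does not.

\begin{lemma}\label{lem:local}
Let $\ell,g\ge1$ be integers and $D=Jg$. There are an invertible rational $D\times D$ matrix $G$ and a constant $K_0\ge1$ such that the following holds for every $j\in[0,J-1]$. Let $G_j$ consist of the first $(j+1)g$ rows of $G$.
\begin{enumerate}
\item[(a)] Every $(j+1)g$ columns of $G_j$ are linearly independent.
\item[(b)] Suppose we are given $\bs$, $\sigma\ge0$, and nonempty sets $\mathcal A_0,\ldots,\mathcal A_{D-1}\subseteq\R$ of size at most $\ell$. Call $\bx\in\R^D$ \emph{feasible} if $\|G_j\bx-\bs\|_\infty\le\sigma$ and $\dist(x_i,\mathcal A_i)\le\sigma$ for all but at most $jg$ indices $i$. For fixed $D$ and $\ell$, one can compute in polynomial time at most $\Lambda(\ell)$ feasible vectors such that every feasible vector is within $\ell_\infty$-distance $K_0\sigma$ of one of them.
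\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathcal A_i=\{a_{i,1},\ldots,a_{i,\ell}\}$, with repetitions if necessary. A \emph{pattern} consists of a set $E$ of $jg$ indices and a label $l(i)\in[1,\ell]$ for each $i\notin E$. Every feasible vector obeys some pattern, in the sense that $|x_i-a_{i,l(i)}|\le\sigma$ for all $i\notin E$.

\emph{Choice of $G$.} Put $k=(\ell+1)J$, and fix $j$ and $k+1$ patterns. Consider the tuples $(\bx^0,\ldots,\bx^k)$ that obey these patterns exactly for some choice of the numbers $a_{i,l}$. They form a linear space of dimension at most $\ell D+(k+1)jg$. For an affinely independent tuple, the equations $G_j\bx^0=\cdots=G_j\bx^k$ impose $k(j+1)g$ independent linear conditions on $G$. The matrices that admit such a tuple therefore form a semialgebraic set of codimension at least
\[
k(j+1)g-\ell D-(k+1)jg=D-jg>0.
\]
Choose a rational $G$ outside these finitely many sets, with all its minors nonzero. Then $G$ is invertible and (a) holds.

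\emph{The case $\sigma=0$.} Suppose that feasible vectors exist. By the choice of $G$, their affine hull has dimension $k'<k$, and it is parallel to a subspace $V$ of $\Ker(G_j)$. Call an ordered $k'$-tuple of indices \emph{determining} if no nonzero vector of $V$ vanishes on it. By (a), a nonzero vector of $V$ has more than $g$ nonzero entries outside any set of $jg$ indices. Choosing indices one at a time, we find for each feasible $\bx$ at least $g^{k'}$ determining tuples on which $x_i\in\mathcal A_i$. A given determining tuple is counted for at most $\ell^{k'}$ feasible vectors. So there are at most $(\ell D/g)^{k'}\le\Lambda(\ell)$ feasible vectors.

\emph{The general case.} Let $\Lambda=\Lambda(\ell)$, and take feasible vectors $\bx^0,\ldots,\bx^\Lambda$ together with patterns that they obey. Let $\mathcal T$ be the linear map that sends $(\bx^0,\ldots,\bx^\Lambda,(a_{i,l}),\bs)$ to the residuals $G_j\bx^h-\bs$ and the residuals $x^h_i-a_{i,l}$ specified by the patterns. There are finitely many such maps. Hence there is a constant $K'$ such that, for each of them, every point $\boldsymbol\omega$ is within $K'\|\mathcal T\boldsymbol\omega\|_\infty$ of $\Ker(\mathcal T)$ in $\ell_\infty$-distance. A point of the kernel is an instance with $\sigma=0$, so two of its $\Lambda+1$ vectors coincide. Thus two of $\bx^0,\ldots,\bx^\Lambda$ are within $2K'\sigma$ of each other.

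For each pattern, use linear programming to find a feasible vector that obeys it, if one exists. By (a), two feasible vectors with the same pattern differ by $O(\sigma)$. Among the vectors found, return a maximal subset whose pairwise distances exceed $2K'\sigma$. It has at most $\Lambda$ elements, and every feasible vector is within $O(\sigma)$ of one of them.
\end{proof}

\subsection{Agreement Counts on an Expander}
The second lemma will let the decoder guess, from a bounded number of possibilities, how well each local candidate agrees with the unknown true vector.

\begin{lemma}\label{lem:guess}
Let $\ell\ge1$ be an integer, $0<\beta<1$ and $\theta=\beta/(4\ell)$. Let $A$ be a $(d,\theta^2)$-expander of order $M$, and let $W$ be a rational $\ell M\times\ell M$ matrix with $0\le W_{(u,i),(v,j)}\le A_{uv}$. One can compute in polynomial time at most $L_1=L_1(\ell,\beta)$ vectors such that, whenever $\|\bchi\|_2\le\sqrt M$, one of them is within Euclidean distance $3\beta d\sqrt M$ of $W\bchi$.
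\end{lemma}

\begin{proof}
Suppose that $W$ has $k\ge1$ singular values of size at least $\beta d$. Place corresponding orthonormal left and right singular vectors in two $\ell M\times k$ matrices, with rows $\ba_x$ and $\bb_y$ respectively. Here $x=(u,i)$ and $y=(v,j)$. Orthonormality gives
\[
\sum_x\|\ba_x\|_2^2=\sum_{x,x'}\langle\ba_x,\ba_{x'}\rangle^2=k.
\]
Define $X_u=\sum_i\ba_{(u,i)}\ba_{(u,i)}^T/\|\ba_{(u,i)}\|_2$, omitting zero vectors, and define $Y_v$ from the vectors $\bb_{(v,j)}$ in the same way. The Cauchy--Schwarz inequality gives
\[
\sum_u\|X_u\|_F^2\le\ell k,\qquad
\Big\|\sum_uX_u\Big\|_F^2\le\sum_{x,x'}|\langle\ba_x,\ba_{x'}\rangle|\le\ell M\sqrt k.
\]
The matrices $Y_v$ obey the same bounds. Splitting $A$ into $\frac dM\bone\bone^T$ and a remainder, we obtain
\[
\sum_{u,v}A_{uv}\langle X_u,Y_v\rangle\le d\ell\sqrt k+\theta^2d\ell k.
\]
Now apply the inequality $z\le\theta+z^2/\theta$ to $z=|\langle\ba_x,\bb_y\rangle|/(\|\ba_x\|_2\|\bb_y\|_2)$. This yields
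\begin{align*}
4\theta d\ell k=\beta dk&\le\sum_{x,y}A_{uv}|\langle\ba_x,\bb_y\rangle|\\
&\le\theta\sum_{x,y}A_{uv}\|\ba_x\|_2\|\bb_y\|_2+\frac1\theta\sum_{u,v}A_{uv}\langle X_u,Y_v\rangle\\
&\le2\theta d\ell k+\frac{d\ell\sqrt k}{\theta}.
\end{align*}
Hence $k\le\theta^{-4}$.

An approximate singular value decomposition therefore gives a subspace of dimension at most $\theta^{-4}$ that passes within $2\beta d\sqrt M$ of every $W\bchi$ under consideration. Also $\|W\bchi\|_2\le\ell d\sqrt M$. Return a $\beta d\sqrt M$-net of the ball of radius $\ell d\sqrt M$ in this subspace.
\end{proof}

\section{Achieving Capacity in Polynomial Time}\label{sec:capacity}
An expander can spread errors evenly over short codes when the errors occupy whole segments of coordinates. It cannot do so for individual coordinates, since an adversary may corrupt exactly those assigned to a few short codes. We therefore begin with a transform whose rows have steeply decreasing weights. Given a rough estimate of the transformed error vector, a block with $w$ outliers can be predicted much more accurately, up to a short list, outside roughly its first $w$ coordinates. What remains unknown is then concentrated in segments. Recovering these segments improves the estimate, and the process can be repeated.

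\subsection{The Construction}
Fix $p,R>0$ with $p+R<1$, and fix $q\in\{1,2\}$. In this subsection and the next two, $\|\cdot\|$ denotes $\|\cdot\|_q$, and balls and distances refer to this norm unless stated otherwise. We choose the constants in the following order.
\begin{enumerate}
\item Take an integer $J$ such that $\alpha=1/J$ satisfies $p+9\alpha\le1-R$. Put $j^*=\lceil pJ\rceil+5$.
\item Take a rational $\gamma$ as in Theorem~\ref{thm:cs}. Put $\ell_1=J\Lambda(1)$, $\ell=\Lambda(\ell_1)$, $\beta=\alpha\gamma/12$ and $\theta=\beta/(4\ell)$. Take $L_1$ from Lemma~\ref{lem:guess}.
\item Take an even multiple $d$ of $J$ for which Theorem~\ref{thm:expander} provides $(d,\theta^2)$-expanders. Put $D=Jd$.
\item Apply Lemma~\ref{lem:local} with length $D$ and sets of size $1$ to obtain $G$. Apply it with length $d$ and sets of size $\ell_1$ to obtain $G'$. Let $K_0$ be valid for both.
\item Take a small rational $\eta\in(0,1)$, to be fixed in Lemma~\ref{lem:refine}.
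\end{enumerate}

Let $N$ be the least multiple of $D$ with $N\ge n$, and put $M=N/d$. Divide the $N$ coordinates into \emph{blocks} of length $D$. Divide each block into $J$ \emph{segments} of length $d$, numbered $0,\ldots,J-1$. Let $\Phi$ be the block diagonal matrix that acts on each block by
\[
\Phi_0=\operatorname{diag}(I_d,\eta I_d,\ldots,\eta^{J-1}I_d)\,G.
\]
Take a $(d,\theta^2)$-expander $A$ of order $M$. Partition the coordinates a second time, into $M$ \emph{buckets} of size $d$, so that bucket $u$ and segment $v$ share $A_{uv}$ coordinates. Let $F$ be the matrix that applies $G'_{j^*}$ to every bucket, and take $Q$ from Theorem~\ref{thm:cs}. The parity matrix is
\[
H=\begin{pmatrix}F\\ Q\end{pmatrix}\Phi .
\]
For large $n$, its number of rows is at most $(j^*+2)\alpha N\le(p+8\alpha)N\le(1-R)n$. The norms of $H$, $\Phi$ and $\Phi^{-1}$ are bounded independently of $n$.

Put $t_0=\lfloor pN\rfloor$ and $t_1=t_0+\alpha N$. For $\zeta>0$, define
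\[
\cX_w(\bs,\zeta)=\{\bx\in\R^N:\ \bx\text{ has weight at most }w,\ \|H\bx-\bs\|\le\zeta\}.
\]

\subsection{One Round of Refinement}

\begin{lemma}\label{lem:refine}
For a suitable $\eta$, there are a constant $K_1$ and a polynomial-time algorithm with the following property. Given $\bs$, $\zeta$, $\bz$ and $\rho\ge K_1\zeta$, it returns at most $L_1$ vectors. For every $\bx\in\cX_{t_1}(\bs,\zeta)$ with $\|\Phi\bx-\bz\|\le\rho$, one of them is within $\rho/(2L_1)$ of $\Phi\bx$.
\end{lemma}

\begin{proof}
Put $K_1=4/(\gamma\eta)$. The implied constants in this proof are independent of $n$ and $\eta$. We describe the algorithm and analyze it for a fixed $\bx$ as in the statement. Write $\bv=\Phi\bx$.

\emph{Step 1: candidates for the blocks.} Take a rational $\tau$ with $1\le\frac\tau\rho(\alpha N/D)^{1/q}\le2$. Call a block \emph{quiet} if $\bv$ and $\bz$ differ by at most $\tau$ in each of its coordinates. At most an $\alpha$ fraction of the blocks are not quiet.

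For each block and each $j\in[0,J-1]$, apply Lemma~\ref{lem:local}(b) to $G_j$, with all sets equal to $\{0\}$ and with tolerance $\tau\eta^{-j}$. As the syndrome, use segments $0,\ldots,j$ of $\bz$ in this block, with segment $i$ divided by $\eta^i$. For each returned $\bx'$, call $\Phi_0\bx'$ a \emph{candidate} for the block and for its segments. If nothing is returned for any $j$, use the zero vector. Each block has at most $\ell_1$ candidates.

Suppose that a quiet block contains $w$ nonzero entries of $\bx$, and that $j=\lceil w/d\rceil\le J-1$. The restriction of $\bx$ to this block is feasible for this $j$. Some returned $\bx'$ is therefore within $K_0\tau\eta^{-j}$ of it in every coordinate. The segments after segment $j$ have weights at most $\eta^{j+1}$. On these segments, $\Phi_0\bx'$ differs from $\bv$ in each coordinate by at most
\[
\sigma=K_0\max(1,\|G\|_\infty)\,\eta\tau .
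\]

Call a segment \emph{clean} if one of its candidates is within $\sigma$ of $\bv$ in all coordinates of the segment, and \emph{dirty} otherwise. A quiet block with $w$ nonzero entries has at most $\lceil w/d\rceil+1\le w/d+2$ dirty segments. (This is trivial when $\lceil w/d\rceil=J$.) There are $\alpha M$ blocks, so the number of dirty segments is at most
\begin{equation}\label{eq:dirty}
t_1/d+2\alpha M+\alpha M\le(p+4\alpha)M.
\end{equation}

\emph{Step 2: candidates for the buckets.} For each bucket, apply Lemma~\ref{lem:local}(b) to $G'_{j^*}$ with tolerance $\sigma$. The syndrome is the part of $\bs$ that belongs to the bucket. The set at a coordinate consists of the values of the block candidates at that coordinate. This gives at most $\ell$ candidates for the bucket.

Call a bucket \emph{good} if at most $(p+5\alpha)d$ of its coordinates lie in dirty segments, and its part of $H\bx-\bs$ has $\ell_\infty$-norm at most $\sigma$. Apply the expander inequality to the indicator vector of the dirty segments. By Eq.~\eqref{eq:dirty}, the first condition fails for at most $\theta^4M/\alpha^2\le\gamma M/4$ buckets. The second fails for at most $(\zeta/\sigma)^q\le\gamma M/4$ buckets, by the choice of $K_1$. In a good bucket the restriction of $\bv$ is feasible, since $p+5\alpha\le j^*\alpha$. Hence one of the candidates of a good bucket is within $K_0\sigma$ of $\bv$ in every coordinate.

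\emph{Step 3: choosing among the candidates.} Let $W_{(u,i),(v,j)}$ count the coordinates shared by bucket $u$ and segment $v$ at which candidate $i$ of the bucket and candidate $j$ of the segment differ by at most $(K_0+1)\sigma$. Pad $W$ with zeros to size $\ell M\times\ell M$, and apply Lemma~\ref{lem:guess}. For each returned vector $\bw$, select in every bucket $u$ a candidate $i$ that maximizes $w_{(u,i)}$, using zero if the bucket has no candidate. Assemble the selections into a vector $\tilde{\bv}\in\R^N$.

For the analysis, choose one accurate candidate in every clean segment, and let $\bchi$ be the indicator vector of these choices. Consider a returned $\bw$ within Euclidean distance $3\beta d\sqrt M$ of $W\bchi$. In all but $36\beta^2M/\alpha^2\le\gamma M/4$ buckets, every entry of $\bw-W\bchi$ has magnitude at most $\alpha d/2$. Fix a good bucket $u$ with this property.

Its accurate candidate $i$ satisfies $(W\bchi)_{(u,i)}\ge(1-p-5\alpha)d$. The selected candidate $i'$ therefore satisfies $(W\bchi)_{(u,i')}\ge(1-p-6\alpha)d$. Thus it is within $(K_0+2)\sigma$ of $\bv$ outside at most $(p+6\alpha)d\le(j^*+1)d/J$ coordinates. It is also feasible, so its syndrome is within $2\sigma$ of that of $\bv$ in each entry. By Lemma~\ref{lem:local}(a), it is within $O(\sigma)$ of $\bv$ on the remaining coordinates too.

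This accounts for all but $3\gamma M/4$ buckets. Consequently,
\[
\bv-\tilde{\bv}=\bg+\bg',\qquad \bg\text{ has weight at most }\gamma N,\qquad \|\bg'\|=O(\sigma N^{1/q})=O(\eta\rho).
\]

\emph{Step 4: the remaining buckets.} Subtract $Q\tilde{\bv}$ from the part of $\bs$ that belongs to $Q$. The result is within $\zeta+\|Q\bg'\|=O(\eta\rho)$ of $Q\bg$. Run the algorithm of Theorem~\ref{thm:cs} with this noise bound to obtain $\hat{\bg}$, and return $\tilde{\bv}+\hat{\bg}$. Doing this for every $\bw$ gives at most $L_1$ vectors, one of which is within $O(\eta\rho)$ of $\bv$. Since $L_1$ does not depend on $\eta$, we can fix $\eta$ so that this distance is at most $\rho/(2L_1)$.
\end{proof}

\begin{corollary}\label{cor:cover}
There is a constant $K_2\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] Every $\bx$ of weight at most $t_1$ satisfies $\|\bx\|\le K_2\|H\bx\|$.
\item[(b)] For each constant $\mu$ there is a constant $L(\mu)$ such that, given $\bs$, $\zeta$ and a ball of radius $\mu\zeta$, one can cover the part of $\cX_{t_1}(\bs,\zeta)$ in that ball by $L(\mu)$ balls of radius $K_2\zeta$ in polynomial time.
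\end{enumerate}
\end{corollary}

\begin{proof}
Take $K_2\ge\max(1,K_1\|\Phi^{-1}\|)$. For (a), let $\rho=\|\Phi\bx\|>0$ and suppose that $\|H\bx\|\le\rho/K_1$. Apply Lemma~\ref{lem:refine} with $\bs=\bzero$, $\bz=\bzero$ and $\zeta=\rho/K_1$. (Its covering conclusion holds for real inputs as well.) The line segment from $-\Phi\bx$ to $\Phi\bx$ has length $2\rho$, and it is covered by $L_1$ balls of diameter $\rho/L_1$. This is impossible, so $\|\Phi\bx\|<K_1\|H\bx\|$.

For (b), the image of the given ball under $\Phi$ lies in a ball of radius $\|\Phi\|\mu\zeta$. Apply Lemma~\ref{lem:refine} repeatedly until the radius is less than $K_1\zeta$. This takes a bounded number of rounds. Finally, apply $\Phi^{-1}$ to the centers.
\end{proof}

\subsection{Bounded List Size and the Decoder}
The outliers may be arbitrarily larger than the noise, so the decoder needs an unbounded number of rounds. Each round could multiply the number of balls. The next lemma prevents this, by showing that any one error vector can be ambiguous at only a bounded number of scales.

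\begin{lemma}\label{lem:packing}
There is a constant $L$ such that, for all $\bs$ and $\zeta$, every subset $\mathcal P$ of $\cX_{t_0}(\bs,\zeta)$ with pairwise distances greater than $16K_2\zeta$ has at most $L$ elements.
\end{lemma}

\begin{proof}
We may assume that $\mathcal P$ is finite. Let $\bx\ne\bx'$ belong to $\mathcal P$, and put $\bv=\bx-\bx'$ and $\rho=\|\bv\|$. Let $T$ consist of the support of $\bx'$ and the indices $i$ with $|v_i|>\rho(\alpha N)^{-1/q}$. Then $|T|\le t_1$. Writing $\bar T$ for the complement of $T$, Corollary~\ref{cor:cover}(a) gives
\[
\rho\le\|\bv_T\|+\|\bv_{\bar T}\|\le K_2\big(2\zeta+\|H\|\,\|\bv_{\bar T}\|\big)+\|\bv_{\bar T}\|.
\]
Since $2K_2\zeta<\rho/2$, we obtain $\|\bv_{\bar T}\|\ge2\kappa\rho$ for a constant $\kappa>0$. The entries of magnitude less than $\kappa\rho N^{-1/q}$ have total norm at most $\kappa\rho$. Moreover, $\bv$ and $\bx$ coincide on $\bar T$. Hence at least $\kappa^q\alpha N$ indices $i$ satisfy
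\begin{equation}\label{eq:scale}
\kappa\rho N^{-1/q}\le|x_i|\le\rho(\alpha N)^{-1/q}.
\end{equation}

Say that $\bx$ \emph{sees the scale} $\lfloor\log_2\rho\rfloor$. For a fixed index $i$, the values of $\rho$ allowed by Eq.~\eqref{eq:scale} lie within a constant factor of each other. So each index serves a bounded number of scales, while each scale needs a constant fraction of the indices. Therefore every point sees at most $b$ scales in $\mathcal P$, for some constant $b$.

Put $\mu=16K_2$. We show by induction on $b'$ that if every point of $\mathcal P'\subseteq\mathcal P$ sees at most $b'$ scales within $\mathcal P'$, then $|\mathcal P'|\le L(\mu)^{b'}$. This is clear if $|\mathcal P'|\le1$, which covers $b'=0$. Otherwise, let $\rho>\mu\zeta$ be the diameter of $\mathcal P'$. Apply Corollary~\ref{cor:cover}(b) with noise level $\rho/\mu$. It splits $\mathcal P'$ into at most $L(\mu)$ parts of diameter at most $\rho/8$. Every point of $\mathcal P'$ is at distance at least $\rho/2$ from some other point of $\mathcal P'$, and it does not see that scale within its own part. The induction hypothesis thus applies to each part with $b'-1$. We may take $L=L(\mu)^b$.
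\end{proof}

\begin{theorem}\label{thm:capacity}
Let $p,R>0$ with $p+R<1$, and let $q\in\{1,2\}$. There is a constant $L$ such that, for all large $n$, some real linear code of length $n$ and dimension at least $Rn$ has a deterministic polynomial-time $\lfloor pn\rfloor$-error $L$-list decoder with
\[
\Delta/\delta=O(n^{1/q}).
\]
The constants depend only on $p$ and $R$. For $q=1$, the code is constructed in deterministic polynomial time. For $q=2$, it is constructed in randomized polynomial time, with failure probability $2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
Take $H$ as above and $L$ from Lemma~\ref{lem:packing}. Choose a constant $K_3\ge1+3K_2\|H\|$, and put $K=3K_2+16K_2K_3$. We first show how to cover $\cX=\cX_{t_0}(\bs,\zeta)$ by at most $L$ balls of radius $K\zeta$ in polynomial time.

Let $\zeta_i=2^i\zeta$, and let $i_0$ be the least integer with $\zeta_{i_0}\ge\|\bs\|+\zeta$. For $i=i_0,\ldots,0$, we maintain a cover of $\cX$ by at most $L$ balls of radius $K\zeta_i$. By Corollary~\ref{cor:cover}(a), one ball centered at the origin suffices for $i=i_0$. We pass from $i+1$ to $i$ in three steps.
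\begin{enumerate}
\item Apply Corollary~\ref{cor:cover}(b) to each ball, with noise level $\zeta_i$ and $\mu=2K$. We obtain a bounded number of centers, and every $\bx\in\cX$ is within $K_2\zeta_i$ of one of them.
\item In each center, keep only the $t_0$ entries of largest magnitude, and round them to multiples of $\zeta_i/N$. A center that was within $K_2\zeta_i$ of some $\bx\in\cX$ is now within $(2K_2+1)\zeta_i\le3K_2\zeta_i$ of it, and so belongs to $\cX_{t_0}(\bs,K_3\zeta_i)$. Discard all centers outside this set.
\item Keep a maximal set of centers with pairwise distances greater than $16K_2K_3\zeta_i$. By Lemma~\ref{lem:packing}, at most $L$ centers remain. Every $\bx\in\cX$ is within $K\zeta_i$ of one of them.
\end{enumerate}
The number of stages is polynomial in the input length. The centers kept at each stage have polynomial bit length, by the rounding and Corollary~\ref{cor:cover}(a). The total time is therefore polynomial.

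Delete the last $N-n$ columns of $H$, and let $\cC$ be the kernel of the resulting matrix. Its dimension is at least $Rn$. We view vectors of $\R^n$ as vectors of $\R^N$ by appending zeros. Given $\by$, put $\bs=H\by$ and take a rational $\zeta=O(n^{1/q}\delta)$ with $\zeta\ge\|H\|n^{1/q}\delta$. Every $\be$ consistent with $\by$ lies in $\cX_{t_0}(\bs,\zeta)$. Hence some computed center $\hat{\be}$ satisfies $\|\hat{\be}-\be\|_\infty\le K\zeta$, which implies
\[
\Supp_{2K\zeta}(\be)\subseteq\Supp_{K\zeta}(\hat{\be})\subseteq\Supp_0(\be).
\]
Listing $\Supp_{K\zeta}(\hat{\be})\cap[0,n-1]$ for each center gives Eq.~\eqref{eq:list} with $\Delta=2K\zeta$.

The matrices $G$ and $G'$ do not depend on $n$, and $A$ is explicit. The only random object is $Q$ when $q=2$. The claims about the construction now follow from Theorem~\ref{thm:cs}.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:converse}
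Let $\cC$ be a real $[n,k]$ linear code with $k\ge1$ and redundancy $r=n-k$, and let $1\le t\le n$.
\begin{enumerate}
\item[(a)] If $t\ge r$ and $\Gamma_{t,L}(\cC)$ is finite, then $L\ge\binom{k}{t-r}$.
\item[(b)] With $m=\min(t,\lfloor k/(3L)\rfloor)$, we have $\Gamma_{t,L}(\cC)\ge\sqrt{mk/(2n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a decoder exists for $(\cC,\Delta:1)$, where $\Delta\ge1$.

For (a), let $Z$ index $r$ independent columns of a parity matrix $H\in\R^{r\times n}$. Let $\by$ equal $\lambda$ on $Z$ and zero elsewhere. For each $t$-set $S\supseteq Z$, there is a vector $\be$ supported on $S$ that equals $2\Delta$ on $S\setminus Z$ and satisfies $H\be=H\by$. For large $\lambda$, its entries on $Z$ also exceed $\Delta$. All $\binom k{t-r}$ such sets $S$ must then be listed.

For (b), suppose that $\Delta<\sqrt{mk/(2n)}$. Let $P$ be the orthogonal projection onto $\cC$. Its diagonal entries are between $0$ and $1$ and sum to $k$, so at least $k/2$ indices $i$ have $P_{ii}\ge k/(2n)$. For such an $i$, let $\bc$ be column $i$ of $P$ multiplied by $\sqrt{m/P_{ii}}$. Then $\bc\in\cC$, $\|\bc\|_2^2=m$ and $c_i=\sqrt{mP_{ii}}>\Delta$.

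Keep the entries of $\bc$ of magnitude greater than $1$ and set the others to zero. The resulting vector has weight at most $m$ and is consistent with $\by=\bzero$. The list for $\by=\bzero$ must therefore contain a set of size at most $m$ that includes $i$. This gives $Lm\ge k/2$, contrary to the choice of $m$.
\end{proof}

\textbf{Remark.} Let $k\ge Rn$ and $t=\lfloor pn\rfloor$, with $p,R\in(0,1)$ fixed. If $p>1-R$, part (a) forces an exponential list size at every finite threshold. If $L$ is bounded, part (b) forces a threshold of $\Omega(\sqrt n)$. Thus Theorem~\ref{thm:capacity} with $q=2$ attains both the optimal error fraction and the optimal order of the threshold. Table~\ref{tab:summary} summarizes the results.

\begin{table}[htbp]
\centering
\caption{Optimal Thresholds for Locating $t$ Outliers with List Size $L$.}\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{X|c|c|X}
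\hline\hline
Parameters & List size & Optimal threshold & Source\\ \hline
$t=1$, fixed $r\ge2$ & $L=1$ & $\Theta(n^{1+\frac1{r-1}})$ & \cite{Li26,Jiang26}\\ \hline
Fixed $t<r$ & large constant & $n^{1+\frac t{r-t}+O(1/L)}$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\ \hline
Fixed $t<r$ & $\log n\le L\le\sqrt n$ & $\Theta\big(n(n^t/L)^{\frac1{r-t}}\big)$ & Corollary~\ref{cor:fixed}\\ \hline
$t=\lfloor pn\rfloor$, rate $R<1-p$ & large constant & $\Theta(\sqrt n)$ & Theorems~\ref{thm:capacity}, \ref{thm:converse}\\ \hline\hline
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:con}
With a short list, an Analog ECC needs about one parity check per outlier. For fixed $t<r$, the optimal exponent of the threshold tends to $1+\frac t{r-t}$ as the list size grows, and the optimal threshold is determined up to a constant factor for $\log n\le L\le\sqrt n$. At constant rate $R$, every fixed error fraction below $1-R$ can be list decoded in polynomial time, with a bounded list and a threshold of the optimal order $\sqrt n$. It remains to find the exact exponent for each fixed $L$ when $t\ge2$, and to reduce the constants in Theorem~\ref{thm:capacity} to a practical size.

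\end{document}
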